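# Ordering and optimising the coupling in correlated pseudo-marginal MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correlated pseudo-marginal algorithm couples the density estimators at the current and proposed states. Andrieu and Vihola asked whether a coupling which is larger in the concordance order gives a smaller asymptotic variance. We show that it need not, but that the order holds exactly once the estimator is redrawn on a slice before and after each move. This allows us to optimise over all couplings. We measure inefficiency per iteration by the sum of the asymptotic and stationary variances. For any target, proposal and noise distributions, the comonotone coupling with redraws is at most twice as inefficient as any correlated pseudo-marginal algorithm, and the factor two is sharp. An explicit algorithm with a lazy proposal and no redraws is optimal up to a universal constant.

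We then evaluate the optimum. A one-dimensional integral, which records how the mean excess of the noise varies with the state, bounds the inefficiency from below for every coupling and every proposal. If the chains obtained by freezing the rank of the estimator have spectral gaps at least $\gamma$, this integral and the stationary variance determine the optimum up to a factor $O(1/\gamma)$. Under the same condition we characterise the noise distributions for which some coupling gives a spectral gap. In contrast with independent estimators, adding noise can improve the best algorithm by an arbitrarily large factor.

## 1. Introduction

Let $\pi$ be a probability distribution, other than a point mass, on a standard Borel space $\mathsf X$, and let $q$ be a proposal kernel. The Metropolis–Hastings (MH) kernel $P$ accepts a move from $x$ to $y$ with probability $\min\{1,r(x,y)\}$. As in [21], the ratio $r$ vanishes outside a symmetric set, on which it is positive and satisfies
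$$
\pi(\mathrm dy)q(y,\mathrm dx)=r(x,y)\pi(\mathrm dx)q(x,\mathrm dy),\qquad r(y,x)=1/r(x,y). \tag{1}
$$

Suppose that the density of $\pi$ is available only through a non-negative unbiased estimator $\pi(x)\omega_x(u)$. The auxiliary variable $u$ is drawn from a distribution $m_x$ on a standard Borel space $\mathsf U$. We write $Q_x$ for the law of the unit-mean weight $W_x=\omega_x(u)$, and call $(\mathsf U,m,\omega)$ a *representation* of $\{Q_x\}$. Let $K_{xy}$ be Markov kernels on $\mathsf U$ such that
$$
m_x(\mathrm du)K_{xy}(u,\mathrm dv)=m_y(\mathrm dv)K_{yx}(v,\mathrm du). \tag{2}
$$
All these objects are taken to be jointly measurable.

**Algorithm 1** (Correlated pseudo-marginal algorithm). From the state $(x,u)$:

- (a) Draw $y\sim q(x,\cdot)$ and $v\sim K_{xy}(u,\cdot)$.
- (b) Move to $(y,v)$ with probability $\min\{1,r(x,y)\omega_y(v)/\omega_x(u)\}$, and otherwise stay.

The resulting kernel $\tilde P$ is reversible with respect to $\tilde\pi(\mathrm dx,\mathrm du)=\pi(\mathrm dx)m_x(\mathrm du)\omega_x(u)$, whose first marginal is $\pi$. The choice $K_{xy}(u,\cdot)=m_y$ gives the standard pseudo-marginal algorithm [1]. Other choices include common random numbers [13, 16] and Gaussian autoregressions [8, 9].

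For a $\mu$-reversible kernel $\Pi$, let $\mathcal E_\Pi(g)=\langle g,(I-\Pi)g\rangle_\mu$ be the Dirichlet form and $\mathrm{Gap}_R(\Pi)=\inf_g\mathcal E_\Pi(g)/\mathrm{var}_\mu(g)$ the right spectral gap. Let $\mathrm{var}(f,\Pi)\in[0,\infty]$ be the asymptotic variance of the stationary ergodic averages of $f$. Comparisons up to a constant are most naturally stated for
$$
\tau(f,\Pi):=\tfrac12\big[\mathrm{var}(f,\Pi)+\mathrm{var}_\mu(f)\big].
$$

For independent estimators, Andrieu and Vihola [3] proved an analogue of Peskun's theorem [18]: if every $Q_x$ decreases in the convex order, then so does $\mathrm{var}(f,\tilde P)$ for $f\in L^2(\pi)$. At the end of their paper they turned to coupled estimators. They observed that the concordance order of the couplings orders the acceptance rates, and left open whether it orders the asymptotic variances. The difficulty is that strong dependence helps acceptance but slows the movement of the weight.

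Correlated algorithms have since become standard. Deligiannidis, Doucet and Pitt [9] analysed the Gaussian autoregression in a large-sample limit. Sherlock [20] obtained upper bounds on the variance when the noise does not depend on the state and $P$ has a spectral gap. These works study a given coupling. We know of no earlier result which orders the variances of two general couplings, identifies a best one, or determines how much correlation can achieve.

This paper addresses these three questions.

- The concordance order does not order the variances of Algorithm 1 (Example 3). It does so after redraws on a slice are inserted (Theorem 5).
- One explicit algorithm is optimal up to a universal constant, simultaneously for all $f\in L^2(\pi)$, with no assumption on $\pi$, $q$ or $\{Q_x\}$ (Theorem 6).
- One-dimensional integrals bound the variance and the spectral gap of every instance of Algorithm 1. Under a spectral gap condition on noiseless chains, these bounds are attained up to constants (Theorems 9 and 10).

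The proofs borrow from the theory of slice sampling. Mira and Tierney [14] showed that the ideal slice sampler dominates the independence sampler. Power, Rudolf, Sprungk and Wang [19] write Metropolis chains as hybrid slice samplers and compare Dirichlet forms one level at a time. We use that decomposition to separate the two opposing effects of a coupling. Our lower bounds are in the spirit of Caracciolo, Pelissetto and Sokal [7], who used the energy as a slowly varying test function. We use the rank of the estimator instead, which covers arbitrary proposals.

Section 2 introduces the order and the algorithm with redraws, and Section 3 states the main results. Section 4 contains the bounds on Dirichlet forms from which they are deduced in Section 5. Applications follow in Section 6 and a discussion in Section 7.

## 2. Concordance order and a counter-example

Let $\Gamma_{xy}$ be the law of $(\omega_x(u),\omega_y(v))$ under the measure (2). It is a coupling of $Q_x$ and $Q_y$. Put
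$$
\bar F_x(t):=Q_x\big((t,\infty)\big),\qquad \bar\Gamma_{xy}(s,t):=\Gamma_{xy}\big((s,\infty)\times(t,\infty)\big)=\bar\Gamma_{yx}(t,s).
$$

**Definition 2.** Two families of couplings of $\{Q_x\}$ are *concordance ordered*, written $\Gamma^{(2)}\le_c\Gamma^{(1)}$, if $\bar\Gamma^{(2)}_{xy}(s,t)\le\bar\Gamma^{(1)}_{xy}(s,t)$ for all $x,y,s,t$.

The largest family is the *comonotone* one, given by the Fréchet–Hoeffding bound $\bar\Gamma^*_{xy}(s,t)=\min\{\bar F_x(s),\bar F_y(t)\}$.

Perfect dependence can make the chain reducible, so one expects trouble near $\Gamma^*$ when the noise depends on the state. The next example shows that positive dependence can be arbitrarily worse than independence even with bounded, state-independent noise and a perfect proposal.

**Example 3.** Let $\pi$ be uniform on $\{-1,1\}$, $q(x,\cdot)=\pi$ and $f(x)=x$. For $\epsilon\in(0,1)$ take
$$
\mathsf U=\{1,2,3\},\qquad m=(\tfrac12,\tfrac14,\tfrac14),\qquad \omega=(\epsilon,1,3-2\epsilon).
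$$
Let $\Gamma^{(2)}$ be the independent coupling. Let $\Gamma^\circ$ be the coupling under which $(u,v)$ is uniform on $\{(1,1),(1,2),(2,1),(3,3)\}$. It gives probability $1/4$ to $\{u\ge i,v\ge j\}$ for all $i,j\in\{2,3\}$, whereas independence gives at most $1/4$. Hence
$$
\Gamma^{(2)}\le_c\Gamma^{(1)}:=(1-\epsilon)\Gamma^\circ+\epsilon\Gamma^{(2)}.
$$
Both chains are irreducible and aperiodic.

Let $\alpha_i(u)$ be the probability that $\tilde P_i$ accepts from $(x,u)$. The proposed $y$ is centred and independent of acceptance, so $(I-\tilde P_i)(f/\alpha_i)=f$. Therefore $\tau(f,\tilde P_i)=\sum_u m(u)\omega(u)/\alpha_i(u)$. Since $\alpha_2\ge1/4$ and $\alpha_1(2)\le2\epsilon$,
$$
\tau(f,\tilde P_2)\le4,\qquad \tau(f,\tilde P_1)\ge1/(8\epsilon).
$$

Here one value of the weight has been given poor partners. The following modification removes this effect.

**Algorithm 4** (Algorithm 1 with redraws). From the state $(x,u)$:

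- (a) Draw a level $t$ uniformly from $(0,\omega_x(u))$.
- (b) Redraw $u$ from $m_x(\,\cdot\mid\omega_x>t)$.
- (c) Draw $y\sim q(x,\cdot)$ and $v\sim K_{xy}(u,\cdot)$. If $r(x,y)\omega_y(v)>t$, replace $(x,u,t)$ by $(y,v,t/r(x,y))$.
- (d) Redraw $u$ from $m_x(\,\cdot\mid\omega_x>t)$, with the current $x$ and $t$.

We denote this kernel by $S$. Omitting (b) and (d) gives exactly Algorithm 1. Steps (a) and (b) alone form the ideal slice sampler for $u$ given $x$, which we denote by $S_0$. Slice updates of $u$ were proposed for practical use by Murray and Graham [16].

## 3. Main results: Ordering and optimising couplings

**Theorem 5.** *Let $\tilde P_i$ and $S_i$, $i=1,2$, be the kernels of Algorithms 1 and 4 for two choices of $\{K_{xy}\}$, with the same target, proposal and representation. Suppose that $\Gamma^{(2)}\le_c\Gamma^{(1)}$. Then $S_1$ and $S_2$ are $\tilde\pi$-reversible, and for every $f\in L^2(\tilde\pi)$:*

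- (a) *$\mathcal E_{S_1}(f)\ge\mathcal E_{S_2}(f)$, $\mathrm{var}(f,S_1)\le\mathrm{var}(f,S_2)$ and $\mathrm{Gap}_R(S_1)\ge\mathrm{Gap}_R(S_2)$.*
- (b) *$\tau(f,S_1)\le3\,\tau(f,\tilde P_2)$.*
- (c) *If $T$ is a $\tilde\pi$-reversible kernel with $\mathcal E_T\ge\kappa\,\mathcal E_{S_0}$ for some $\kappa>0$, then*
$$
\tau\big(f,\tfrac12(\tilde P_1+T)\big)\le(2+16/\kappa)\,\tau(f,\tilde P_2).
$$

Part (c) does not need exact redraws. It applies, for instance, to a hybrid slice sampler whose kernels on the slices have gaps at least $\kappa$; see [19].

To describe the optimal algorithm, define the upper quantile function $w_x(p):=\inf\{t\ge0:\bar F_x(t)\le p\}$ for $p\in(0,1)$. It is non-increasing, and for $t\ge0$,
$$
w_x(p)>t\iff p<\bar F_x(t). \tag{3}
$$
The *rank representation* has $\mathsf U=(0,1)$, $m_x$ uniform and $\omega_x=w_x$. In it we define three kernels.

- $C$ is Algorithm 1 with the rank $p$ held fixed. Its coupling is $\Gamma^*$.
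- $S_*$ is Algorithm 4 with this same coupling.
- $R$ holds $x$ fixed and proposes a rank $p'$ from the symmetric density
$$
k(p,p'):=\frac38\,\frac{\min\{p,p'\}^{1/2}}{\max\{p,p'\}^{3/2}},\qquad \int_0^1k(p,p')\,\mathrm dp'=1-\tfrac34\sqrt p.
$$
It proposes $p'=p$ with the remaining probability, and accepts with probability $\min\{1,w_x(p')/w_x(p)\}$.

The mixture $\tilde P_*:=\frac12(C+R)$ is itself an instance of Algorithm 1, with the lazy proposal $\frac12(q(x,\cdot)+\delta_x)$.

**Theorem 6.** *Fix $\pi$, $q$ and $\{Q_x\}$. Let $\tilde P$ be any instance of Algorithm 1 with these ingredients, in any representation, and let $f\in L^2(\pi)$. Then:*

- (a) *$\tau(f,S_*)\le2\,\tau(f,\tilde P)$ and $\mathrm{Gap}_R(S_*)\ge\frac12\mathrm{Gap}_R(\tilde P)$. The constant in the first inequality cannot be improved.*
- (b) *$\tau(f,\tilde P_*)\le98\,\tau(f,S_*)$ and $\mathrm{Gap}_R(\tilde P_*)\ge\frac1{98}\mathrm{Gap}_R(S_*)$.*

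We now evaluate the optimum. In the rank representation, the rank has stationary density $\bar w$, and $x$ has conditional law $\pi_p$, where
$$
\bar w(p):=\int w_x(p)\,\pi(\mathrm dx),\qquad \pi_p(\mathrm dx):=\pi(\mathrm dx)\,w_x(p)/\bar w(p).
$$
For fixed $p$, the kernel $C$ is the noiseless MH kernel $P_p$ with target $\pi_p$ and proposal $q$. The following condition is used only to show that our bounds are attained.

**Condition 7.** There is a measurable $\gamma:(0,1)\to(0,1]$ such that $\mathcal E_{P_p}(g)\ge\gamma(p)\,\mathrm{var}_{\pi_p}(g)$ for all $g\in L^2(\pi_p)$ and almost every $p$ with $\bar w(p)>0$.

**Remark 8.** If $\mathsf X$ is finite and $q(x,y)\ge\kappa>0$ for all $x,y$, one may take $\gamma\equiv\kappa$, whatever the noise. Indeed $\pi_p(x)P_p(x,y)\ge\kappa\,\pi_p(x)\pi_p(y)$ for $x\ne y$.

On a general space, suppose that $\mathrm{Gap}_R(P)>0$ and $\sup_xw_x(p)\le M(p)\inf_xw_x(p)$ with $1\le M(p)<\infty$. Comparing Dirichlet forms and variances with those of $P$ shows that one may take $\gamma(p)=\min\{1,\mathrm{Gap}_R(P)\}/M(p)$.

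The relevant feature of the noise is its *mean excess* at rank $p$,
$$
e_x(p):=\frac1p\int_0^pw_x(s)\,\mathrm ds-w_x(p)=\frac1p\,\mathbb E\big[(W_x-w_x(p))_+\big]\in[0,1/p].
$$
For $f\in L^2(\pi)$ define
$$
\psi_f(p):=\frac{\mathrm{cov}_\pi\big(f,e_\cdot(p)\big)}{\bar w(p)},\qquad
J(f):=\int_0^1\frac{\mathrm{cov}_\pi\big(f,e_\cdot(p)\big)^2}{\bar w(p)}\,\mathrm dp .
$$
Where $\bar w(p)=0$, we have $e_x(p)=1/p$ for $\pi$-almost every $x$, and we read $0/0$ as $0$. We write $\|\cdot\|_s$ for the norm of $L^s(\tilde\pi)$, so that $J(f)=\|\psi_f\|_2^2$.

**Theorem 9.** *Let $f\in L^2(\pi)$ have mean zero.*

- (a) *For every proposal, representation and coupling, $\tau(f,\tilde P)\ge J(f)/4$.*
- (b) *If Condition 7 holds with a constant $\gamma$, then $\tau(f,S_*)\le 8\gamma^{-1}\big[\mathrm{var}_\pi(f)+J(f)\big]$.*
- (c) *If Condition 7 holds, then $\tau(f,S_*)\le68\,\|1/\gamma\|_2\big[\|f\|_4^2+\|\psi_f\|_4^2\big]$.*

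Since $\tau\ge\frac12\mathrm{var}_\pi(f)$, in the setting of (b) we obtain
$$
\frac16\big[\mathrm{var}_\pi(f)+J(f)\big]\le\inf_{\tilde P}\tau(f,\tilde P)\le\tau(f,\tilde P_*)\le\frac{784}{\gamma}\big[\mathrm{var}_\pi(f)+J(f)\big].
$$
The infimum is over all instances of Algorithm 1 with target $\pi$ and weights $\{Q_x\}$. In that setting, some coupling gives a finite asymptotic variance if and only if $J(f)<\infty$. Note that $J$ vanishes when $Q_x$ does not depend on $x$, however noisy the estimator.

For the spectral gap, let $L(p):=\int_0^p\bar w$, let $p_\circ$ solve $L(p_\circ)=1/2$, and put
$$
B:=\sup_{p:\,\bar w(p)>0}\ \min\{L(p),1-L(p)\}\left|\int_{p_\circ}^p\frac{\mathrm ds}{s^2\bar w(s)}\right|.
$$

**Theorem 10.**

- (a) *For every proposal, representation and coupling, $\mathrm{Gap}_R(\tilde P)\le10/(1+B)$.*
- (b) *If Condition 7 holds with a constant $\gamma$, then $\mathrm{Gap}_R(S_*)\ge\gamma/(40(1+B))$.*
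- (c) *$B<\infty$ if and only if $\int e_x(p)\,\pi(\mathrm dx)=O(\bar w(p))$ as $p\to0$.*

**Corollary 11.** *Suppose that every $Q_x$ is the law of the same variable $W$, and that $\mathrm{Gap}_R(P)>0$. Some instance of Algorithm 1 with these weights has a right spectral gap if and only if, for some $c<\infty$,*
$$
\mathbb E[(W-t)_+]\le c\,t\,\mathbb P(W>t)\qquad\text{for all large }t. \tag{4}
$$
*In that case $\tilde P_*$ has one.*

With independent estimators a gap requires $W$ to be bounded [1, 2]. Condition (4) holds for log-normal weights and for Pareto weights of any index greater than one, including those of infinite variance.

## 4. Variational bounds from a slice decomposition

For a $\mu$-reversible $\Pi$ and a centred $f\in L^2(\mu)$, we use the variational formula (see [6] and [3, Section 4])
$$
\tau(f,\Pi)=\sup_{g\in L^2(\mu)}\big[2\langle f,g\rangle-\mathcal E_\Pi(g)\big]. \tag{5}
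$$
Both sides equal the integral of $(1-\lambda)^{-1}$ against the spectral measure of $f$, finite or not. Equivalently, $\tau(f,\Pi)$ is the least constant such that $\langle f,g\rangle^2\le\tau\,\mathcal E_\Pi(g)$ for all $g$. For two $\mu$-reversible kernels it follows that
$$
\mathcal E_{\Pi_2}\le c\,\mathcal E_{\Pi_1}\ \Longrightarrow\ \tau(f,\Pi_1)\le c\,\tau(f,\Pi_2)\ \text{ and }\ \mathrm{Gap}_R(\Pi_2)\le c\,\mathrm{Gap}_R(\Pi_1). \tag{6}
$$

Fix a representation and $g\in L^2(\tilde\pi)$. For $t>0$ define
$$
a:=\bar F_x(t),\qquad h:=\frac1a\int_{\{\omega_x>t\}}g(x,\cdot)\,\mathrm dm_x,\qquad V:=\int_{\{\omega_x>t\}}\big(g(x,\cdot)-h\big)^2\,\mathrm dm_x .
$$
These are functions of $(x,t)$, and we set $h=0$ when $a=0$. A prime denotes evaluation at $(y,t')$, where $t':=t/r(x,y)$. Let
$$
\eta(\mathrm dx,\mathrm dy,\mathrm dt):=\mathbb I\{r(x,y)>0\}\,\pi(\mathrm dx)q(x,\mathrm dy)\,\mathrm dt .
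$$
By (1), the involution $(x,y,t)\mapsto(y,x,t')$ preserves $\eta$. Define
$$
\mathcal V(g):=\int V\,\pi(\mathrm dx)\,\mathrm dt,\qquad
\mathcal D_\Gamma(g):=\frac12\int\bar\Gamma_{xy}(t,t')\,(h-h')^2\,\mathrm d\eta ,
$$
and write $\mathcal D_*$ for $\mathcal D_{\Gamma^*}$. The invariance of $\eta$ gives
$$
\int V'\,\mathrm d\eta=\int V\,\mathrm d\eta\le\mathcal V(g). \tag{7}
$$

**Lemma 12.** *The kernel $S$ is $\tilde\pi$-reversible, depends on $\{K_{xy}\}$ only through $\Gamma$, and satisfies*
$$
\mathcal E_S=\mathcal V+\mathcal D_\Gamma,\qquad \mathcal V(g)=\mathcal E_{S_0}(g)\le\|g\|_2^2 .
$$
*For given $\pi$, $q$ and $\Gamma$, neither $\min\{1,\mathrm{Gap}_R(S)\}$ nor $\tau(f,S)$ for $f\in L^2(\pi)$ depends on the representation.*

*Proof.* Consider the probability measure $\pi(\mathrm dx)m_x(\mathrm du)\mathbb I\{0<t<\omega_x(u)\}\mathrm dt$. Its marginals in $(x,u)$ and $(x,t)$ are $\tilde\pi$ and $\bar\pi(\mathrm dx,\mathrm dt):=\pi(\mathrm dx)\bar F_x(t)\mathrm dt$. The map $A:g\mapsto h$ is conditional expectation given $(x,t)$. Its adjoint $A^*$ averages $h(x,t)$ over $t\in(0,\omega_x(u))$. Thus $S_0=A^*A$ and
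$$
\mathcal E_{S_0}(g)=\|g\|_2^2-\|h\|_{\bar\pi}^2=\mathcal V(g).
$$

Steps (b) and (c) act on $(x,t)$ as a kernel $M$ which proposes $y$ and, if $r(x,y)>0$, moves to $(y,t')$ with probability $\bar\Gamma_{xy}(t,t')/\bar F_x(t)$. Hence $S=A^*MA$. Under $\bar\pi$, the accepted moves of $M$ have measure $\bar\Gamma_{xy}(t,t')\,\mathrm d\eta$, which is invariant under the involution. So $M$ is $\bar\pi$-reversible, and $\mathcal E_M(h)=\mathcal D_\Gamma(g)$. It follows that $S$ is reversible and
$$
\mathcal E_S(g)=\|g\|_2^2-\langle h,Mh\rangle_{\bar\pi}=\mathcal V(g)+\mathcal D_\Gamma(g).
$$

Let $\mathcal H$ be the subspace of functions of $(x,\omega_x(u))$, identified with $L^2(\pi(\mathrm dx)Q_x(\mathrm dw)w)$. It contains the range of $A^*$, so the self-adjoint operator $S$ preserves $\mathcal H$ and vanishes on $\mathcal H^\perp$. On $\mathcal H$ we have $Ag(x,t)=\mathbb E[g(x,W_x)\mid W_x>t]$, so the restriction of $S$ to $\mathcal H$ does not involve the representation. This proves the last claim. ∎

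The formula $A^*MA$ defines a kernel for any symmetric family $\Gamma$ in any representation, and the lemma applies to it. The next result compares Algorithm 1 with these kernels.

**Lemma 13.** *If $\tilde P$ has couplings $\Gamma$, then for all $g\in L^2(\tilde\pi)$:*

- (a) $\big|\mathcal E_{\tilde P}(g)^{1/2}-\mathcal D_\Gamma(g)^{1/2}\big|\le(2\mathcal V(g))^{1/2}$.
- (b) $\mathcal E_{\tilde P}(g)\le2\big[\mathcal V(g)+\mathcal D_*(g)\big]$.

*Proof.* Let $\theta=\theta_{xyt}$ be the restriction of the measure (2) to $\{\omega_x(u)>t,\ \omega_y(v)>t'\}$. Its mass is $\bar\Gamma_{xy}(t,t')$. Its marginals are dominated by the restrictions of $m_x$ to $\{\omega_x>t\}$ and of $m_y$ to $\{\omega_y>t'\}$. Since
$$
\min\{\omega_x(u),r(x,y)\omega_y(v)\}=\int_0^\infty\mathbb I\{\omega_x(u)>t,\ \omega_y(v)>t'\}\,\mathrm dt,
$$
we have
$$
\mathcal E_{\tilde P}(g)=\frac12\iint\big(g(x,u)-g(y,v)\big)^2\,\mathrm d\theta\,\mathrm d\eta . \tag{8}
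$$

For (a), write
$$
g(x,u)-g(y,v)=(h-h')+\big[(g(x,u)-h)-(g(y,v)-h')\big].
$$
In $L^2(\frac12\mathrm d\theta\,\mathrm d\eta)$ the first term has squared norm $\mathcal D_\Gamma(g)$. The second has squared norm at most $\int(V+V')\,\mathrm d\eta$, which is at most $2\mathcal V(g)$ by (7). The triangle inequality gives (a).

For (b), we centre both values of $g$ at the mean over the larger slice. If $a'\le a$, then
$$
\begin{aligned}
\frac12\int\big(g(x,u)-g(y,v)\big)^2\mathrm d\theta
&\le\int_{\{\omega_x>t\}}(g(x,\cdot)-h)^2\,\mathrm dm_x+\int_{\{\omega_y>t'\}}(g(y,\cdot)-h)^2\,\mathrm dm_y\\
&=V+V'+a'(h-h')^2 .
\end{aligned}
$$
If $a<a'$, centre at $h'$ instead. In both cases the bound is $V+V'+\min\{a,a'\}(h-h')^2$. Integrate against $\eta$ and use (7) and (8). ∎

For the rest of this section we work in the rank representation. Define
$$
Hg(x,p):=\frac1p\int_0^pg(x,s)\,\mathrm ds,\qquad D:=H-I,
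$$
so that $e_x=Dw_x$. Let $\mathcal C$ be the set of bounded functions of $p$ alone which are constant near $0$. It is dense in $L^2(\bar w)$. Part (a) below rests on a classical isometry of the Hardy operator; see for example [11].

**Lemma 14.**

- (a) *$\mathcal V(g)=\|Dg\|_2^2$ for all $g\in L^2(\tilde\pi)$.*
- (b) *If $\chi$ is bounded and vanishes near $0$, then $\phi(p):=\int_p^1\chi(s)s^{-1}\mathrm ds-\chi(p)$ belongs to $\mathcal C$, and $D\phi=\chi$.*
- (c) *For centred $f\in L^2(\pi)$ and $\phi\in\mathcal C$, we have $\langle f,\phi\rangle=\int_0^1\psi_f\,(D\phi)\,\bar w\,\mathrm dp$. If $J(f)<\infty$, this holds for all $\phi\in L^2(\bar w)$.*
- (d) *For $\phi\in\mathcal C$ and any proposal, $\mathcal E_{S_*}(\phi)\le2\|D\phi\|_2^2$.*

*Proof.* For functions $\phi,\xi$ of $p$ such that $\phi$, $\xi$ and $\phi\xi$ are integrable, differentiation gives, almost everywhere,
$$
\frac{\mathrm d}{\mathrm dp}\Big[\int_0^p\phi\xi-p\,H\phi(p)\,H\xi(p)\Big]=D\phi(p)\,D\xi(p). \tag{9}
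$$
The bracket tends to $0$ as $p\to0$ if both functions are square integrable near $0$, or if one is bounded and the other integrable.

(a) By (3), the slice at level $t$ is the interval $(0,a)$. Taking $\phi=\xi=g(x,\cdot)$ in (9) gives $V=\int_0^a(Dg)^2\mathrm dp$. Integrate over $t$ using (3), and then over $x$.

(b) With $G(p):=\int_p^1\chi(s)s^{-1}\mathrm ds$ we have $\phi=(pG)'$. Hence $H\phi=G$ and $D\phi=\chi$.

(c) Taking $\xi=w_x$ in (9) gives $\int_0^1\phi w_x-\int_0^1\phi=\int_0^1e_x\,D\phi$. Multiply by $f(x)$ and integrate against $\pi$. Fubini's theorem applies because $e_x\le1/p$ and $D\phi$ is bounded and vanishes near $0$. The extension follows by density, since $\|D\phi\|_2\le\|\phi\|_2$ by (a) and Lemma 12.

(d) Here $h=H\phi(a)$ and $h'=H\phi(a')$. If $0<a'\le a$, Jensen's inequality gives
$$
a'(h'-h)^2\le\int_0^{a'}(\phi-h)^2\le V.
$$
By symmetry, $\min\{a,a'\}(h-h')^2\le V+V'$ in all cases. So $\mathcal D_*(\phi)\le\mathcal V(\phi)$ by (7), and the claim follows from (a) and Lemma 12. ∎

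Finally, the Metropolis kernel $R$ can stand in for the slice sampler, whatever the noise. The proof is in Appendix A.

**Lemma 15.** *$\mathcal V(g)\le16\,\mathcal E_R(g)$ for all $g\in L^2(\tilde\pi)$.*

## 5. Proofs by comparison of Dirichlet forms

*Proof of Theorem 5.* The concordance order gives $\mathcal D_{\Gamma^{(2)}}\le\mathcal D_{\Gamma^{(1)}}$, and $\mathcal V$ does not depend on the coupling. Lemma 12 and (6) prove (a). By Lemma 13(a) and the Cauchy–Schwarz inequality,
$$
\mathcal E_{\tilde P_2}\le\big(\mathcal D_{\Gamma^{(1)}}^{1/2}+(2\mathcal V)^{1/2}\big)^2\le3\,\mathcal E_{S_1},
$$
which proves (b). Applying Lemma 13(a) to $\tilde P_1$ as well gives
$$
\mathcal E_{\tilde P_2}\le\big(\mathcal E_{\tilde P_1}^{1/2}+(8\mathcal V)^{1/2}\big)^2\le(1+8/\kappa)\big(\mathcal E_{\tilde P_1}+\mathcal E_T\big),
$$
which proves (c). ∎

**Remark 16.** The concordance order cannot be weakened if the Dirichlet forms in Theorem 5(a) are to be ordered for all targets. Let $q$ swap the points of $\mathsf X=\{0,1\}$, and let $\bar F_0$ be continuous and strictly decreasing on $(0,\infty)$. Suppose that $\bar\Gamma_{01}^{(1)}(s,s')<\bar\Gamma_{01}^{(2)}(s,s')$ for some $s,s'>0$, and choose $\pi$ with $r(0,1)=s/s'$. By right-continuity, the inequality persists at $(t,t')$ for $t$ in an open interval $I$.

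Take a smooth $G\ne0$ with compact support in $\bar F_0(I)$. Let $g(1,\cdot)=0$, and let $g(0,u)$ be $(pG)'$ evaluated at $p=\bar F_0(\omega_0(u))$. Then $h(0,t)=G(\bar F_0(t))$, and Lemma 12 gives $\mathcal E_{S_1}(g)<\mathcal E_{S_2}(g)$.

*Proof of Theorem 6.* Let $S'$ be the kernel $A^*MA$ for $\Gamma^*$ in the representation used by $\tilde P$. Lemmas 12 and 13(b) give $\mathcal E_{\tilde P}\le2\mathcal E_{S'}$. A right gap is at most $2$, so (6) yields
$$
\tau(f,S')\le2\tau(f,\tilde P),\qquad \mathrm{Gap}_R(\tilde P)\le2\min\{1,\mathrm{Gap}_R(S')\}.
$$
By Lemma 12 we may replace $S'$ with $S_*$. This proves the inequalities in (a).

For (b), Lemma 13(a) applied to $C$, together with Lemma 15, gives
$$
\mathcal E_{S_*}=\mathcal V+\mathcal D_*\le16\,\mathcal E_R+\big(\mathcal E_C^{1/2}+(32\,\mathcal E_R)^{1/2}\big)^2\le49(\mathcal E_C+\mathcal E_R)=98\,\mathcal E_{\tilde P_*}.
$$

It remains to prove sharpness in (a). Let $q$ swap the points of $\{0,1\}$, let $\pi(1)=\delta^2\pi(0)$ with $\delta\in(0,1)$, and let $f=\mathbb I_{\{1\}}-\pi(1)$. At both states let the weight be $1/Z$ with probability $\delta$ and $\delta^2/Z$ otherwise, where $Z=\delta+(1-\delta)\delta^2$. Under $C$ the variable $x$ follows $P$, so
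$$
\tau(f,C)=\pi(0)\pi(1)/(1+\delta^2)\sim\delta^2\qquad(\delta\to0).
$$

Let $g=1$ at $x=1$. At $x=0$, let $g=1/2$ for the small weight and $g=0$ for the large one. Then
$$
\mathcal V(g)=\pi(0)\frac{\delta^2}{Z}\,\frac{\delta(1-\delta)}4\le\frac{\pi(1)}4 .
$$
A level $t<1/Z$ at $x=1$ corresponds to the level $\delta^2t$ at $x=0$, where the slice is the whole space and the mean of $g$ is $(1-\delta)/2$. Hence $\mathcal D_*(g)=\pi(1)(1+\delta)^2/4$. Finally,
$$
\langle f,g\rangle=\pi(0)\pi(1)\big[1-(1-\delta)\delta^2/(2Z)\big]\sim\delta^2 .
$$
Therefore $\tau(f,S_*)\ge\langle f,g\rangle^2/\mathcal E_{S_*}(g)\ge(2-o(1))\delta^2$. ∎

*Proof of Theorem 9.* By (5) and Lemma 14(b)–(d), every bounded $\chi$ vanishing near $0$ satisfies
$$
\tau(f,S_*)\ge\int_0^1\big(2\psi_f\chi-2\chi^2\big)\bar w\,\mathrm dp .
$$
Take $\chi=\frac12\psi_f\,\mathbb I\{p>1/n,\ |\psi_f|\le n\}$ and let $n\to\infty$. This gives $\tau(f,S_*)\ge J(f)/2$ for any proposal, and (a) follows from Theorem 6(a).

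For (b) and (c) we may assume that $J(f)<\infty$. Given $g\in L^2(\tilde\pi)$, put $\phi(p):=\pi_p(g(\cdot,p))$, $d:=g-\phi$ and $\mathcal E:=\mathcal E_{S_*}(g)$. Since $\mathcal E_C(g)=\int\mathcal E_{P_p}(g(\cdot,p))\,\bar w(p)\,\mathrm dp$, Condition 7 and Lemmas 12–14 give
$$
\|\gamma^{1/2}d\|_2^2\le\mathcal E_C(g)\le2\mathcal E,\qquad \|Dg\|_2^2\le\mathcal E,\qquad \|Dd\|_2\le\|d\|_2 . \tag{10}
$$
By Lemma 14(c),
$$
\langle f,g\rangle=\langle\psi_f,Dg\rangle-\langle\psi_f,Dd\rangle+\langle f,d\rangle. \tag{11}
$$
If $\gamma\le1$ is constant, (10) and (11) imply
$$
|\langle f,g\rangle|\le\big[(1+\sqrt2)J(f)^{1/2}+\sqrt2\,\|f\|_2\big](\mathcal E/\gamma)^{1/2}.
$$
Since $(1+\sqrt2)^2+2<8$, this proves (b).

For (c), Hardy's inequality states that $H$ has norm at most $4$ on $L^{4/3}(0,a)$. Integrating it over the slices using (3) gives $\|Dd\|_{4/3}\le5\|d\|_{4/3}$. By Hölder's inequality and (10),
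$$
\|d\|_{4/3}\le\|\gamma^{-1/2}\|_4\,\|\gamma^{1/2}d\|_2\le\big(2\|1/\gamma\|_2\,\mathcal E\big)^{1/2}.
$$
As $\|1/\gamma\|_2\ge1$, equation (11) now gives
$$
|\langle f,g\rangle|\le\big[(1+5\sqrt2)\|\psi_f\|_4+\sqrt2\,\|f\|_4\big]\big(\|1/\gamma\|_2\,\mathcal E\big)^{1/2}.
$$
Since $(1+5\sqrt2)^2+2<68$, this proves (c). ∎

For the next proof we use Muckenhoupt's inequality [15]. If $\mu,\nu$ are positive functions on $(b_0,b_1)$, and $G$ is locally absolutely continuous on $[b_0,b_1)$ with $G(b_0)=0$, then
$$
\int_{b_0}^{b_1}G^2\mu\le4\sup_{b_0<p<b_1}\Big(\int_p^{b_1}\mu\Big)\Big(\int_{b_0}^p\frac1\nu\Big)\int_{b_0}^{b_1}(G')^2\nu . \tag{12}
$$

*Proof of Theorem 10.* Note that $\bar w$ is non-increasing and $\bar w(p_\circ)>0$.

(a) Fix $p\ne p_\circ$ with $\bar w(p)>0$. Let $I$ be the interval between $p$ and $p_\circ$, and put $\ell:=\int_I(s^2\bar w(s))^{-1}\mathrm ds$. Apply Lemma 14(b) to $\chi(s)=\mathbb I_I(s)/(s\bar w(s))$. The resulting $\phi$ equals $\ell$ to the left of $I$ and $0$ to its right. Hence
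$$
\mathrm{var}_{\tilde\pi}(\phi)\ge\tfrac12\min\{L(p),1-L(p)\}\,\ell^2,\qquad \mathcal E_{S_*}(\phi)\le2\|\chi\|_2^2=2\ell .
$$
Optimising over $p$ gives $\mathrm{Gap}_R(S_*)\le4/B$. By Theorem 6(a), $\mathrm{Gap}_R(\tilde P)\le\min\{2,8/B\}\le10/(1+B)$.

(b) Assume that $B<\infty$, and write $g=\phi+d$ as in the previous proof. Apply (12) on each side of $p_\circ$, within $\{\bar w>0\}$, with $G=H\phi-H\phi(p_\circ)$, $\mu=\bar w$ and $\nu=p^2\bar w$. Since $pG'=-D\phi$, we obtain $\|G\|_2\le2\sqrt B\,\|D\phi\|_2$.

Now $g-H\phi(p_\circ)=G-D\phi+d$, and $\|D\phi\|_2\le(1+\sqrt2)(\mathcal E/\gamma)^{1/2}$ by (10). Therefore
$$
\mathrm{var}_{\tilde\pi}(g)\le\big[(1+2\sqrt B)(1+\sqrt2)+\sqrt2\big]^2\,\mathcal E/\gamma\le40(1+B)\,\mathcal E/\gamma .
$$

(c) Since $\int e_x(p)\pi(\mathrm dx)=L(p)/p-\bar w(p)$, the stated condition is equivalent to $L(p)\le c\,p\,\bar w(p)$ on $(0,p_\circ]$ for some $c<\infty$. For $p\le p_\circ/2$,
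$$
B\ge L(p)\int_p^{2p}\frac{\mathrm ds}{s^2\bar w(s)}\ge\frac{L(p)}{2p\,\bar w(p)},
$$
so the condition is necessary. If it holds, then for $p<p_\circ$,
$$
L(p)\int_p^{p_\circ}\frac{\mathrm ds}{s^2\bar w(s)}\le c^2L(p)\int_p^{p_\circ}\frac{\bar w(s)}{L(s)^2}\,\mathrm ds\le c^2 .
$$
For $p>p_\circ$ we have $1-L(p)\le\bar w(p)$, and the integral in the definition of $B$ is at most $1/(p_\circ\bar w(p))$. Thus $B\le\max\{c^2,1/p_\circ\}$. ∎

*Proof of Corollary 11.* Here $\pi_p=\pi$, so Condition 7 holds with a constant $\gamma$. By Theorems 6(b) and 10, it suffices to show that (4) is equivalent to $e(p)=O(w(p))$ as $p\to0$. Both hold if $W$ is bounded, so assume that it is not.

Given (4), take $t=w(p)$, for which $\bar F(t)\le p$. Then $p\,e(p)=\mathbb E[(W-t)_+]\le c\,p\,w(p)$ for small $p$. Conversely, take $p=\bar F(t)$, for which $w(p)\le t$. Then $\mathbb E[(W-t)_+]\le p\,e(p)=O(t\bar F(t))$. ∎

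## 6. Applications

### 6.1. Log-normal noise, and the benefit of adding noise

Log-normal weights are the usual model for tuning pseudo-marginal algorithms. For independent estimators the advice is to keep the variance of the log-weight of order one [10]. For the best coupling, only the variation of this variance across states needs to be controlled.

**Proposition 17.** *Let $\log W_x\sim N(-\sigma_x^2/2,\sigma_x^2)$, where $\sigma_x=\sigma+s(x)$ and $|s(x)|\le\beta\le1\le\sigma$. Let $f$ have mean zero and unit variance under $\pi$.*

- (a) *For every proposal, representation and coupling,*
$$
\tau(f,\tilde P)\ge\tfrac14\big(\sigma\,|\mathrm{cov}_\pi(f,s)|-3\beta\big)_+^2 .
$$
- (b) *If $\mathrm{Gap}_R(P)>0$, then for a universal constant $c$,*
$$
\tau(f,\tilde P_*)\le c\,\|f\|_4^2\,\frac{1+\sigma^2\beta^2}{\mathrm{Gap}_R(P)} .
$$

*Proof.* Let $Z$ be standard normal, with density $\varphi$, tail function $\bar\Phi$ and hazard rate $\lambda=\varphi/\bar\Phi$. Recall that $z\le\lambda(z)\le|z|+1$. With $p=\bar\Phi(z)$ and $\zeta=z-\sigma$,
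$$
w_x(p)=\frac{\varphi(\zeta-s(x))}{\varphi(z)},\qquad
e_x(p)=\frac{\lambda(z)\bar\Phi(\zeta-s(x))-\varphi(\zeta-s(x))}{\varphi(z)} . \tag{13}
$$

(a) By Fubini's theorem,
$$
\int_0^1e_x(p)\,\mathrm dp=\int_0^1w_x(p)\log(1/p)\,\mathrm dp-1=\vartheta(\sigma_x)-1,
$$
where $\vartheta(v):=-\mathbb E\log\bar\Phi(Z+v)$. For $v\ge0$ we have $\vartheta'(v)=\mathbb E\lambda(Z+v)\in[v,v+2]$. Hence $|\vartheta(\sigma_x)-\vartheta(\sigma)-\sigma s(x)|\le3\beta$, and
$$
J(f)^{1/2}\ge\Big|\int_0^1\psi_f\,\bar w\,\mathrm dp\Big|=\big|\mathrm{cov}_\pi(f,\vartheta(\sigma_\cdot))\big|\ge\sigma|\mathrm{cov}_\pi(f,s)|-3\beta .
$$
Now apply Theorem 9(a).

(b) For $|s|,|s'|\le1$, the ratio $\varphi(\zeta-s)/\varphi(\zeta-s')$ is at most $M:=e^{2|\zeta|+1/2}$. By Remark 8 we may take $\gamma(p)=\mathrm{Gap}_R(P)/(2M)$. Subtracting the constant $\bar\Phi(\zeta)$ from $\bar\Phi(\zeta-s(x))$ in (13) does not change the covariance with $f$, and gives
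$$
|\psi_f(p)|\le(\beta\lambda(z)+1)M\le(\beta\sigma+|\zeta|+2)M .
$$
Under $\tilde\pi$, the variable $\zeta$ has the law of $Z+s(X)$ with $X\sim\pi$ independent of $Z$. Thus $\|1/\gamma\|_2\le c/\mathrm{Gap}_R(P)$ and $\|\psi_f\|_4\le c(1+\beta\sigma)$. Theorems 9(c) and 6(b) complete the proof. ∎

The two bounds have the same order in $\sigma\beta$ when the latter is large and $|\mathrm{cov}_\pi(f,s)|$ is comparable to $\beta$. They also show that the convex order theorem of [3] fails once the coupling is optimised.

**Example 18.** Let $\pi$ be uniform on $\{-1,1\}$, $q(x,\cdot)=\pi$ and $f(x)=s(x)=x$. Every coupling has $\tau(f,\tilde P)\ge(\sigma-3)_+^2/4$, and no change of proposal helps.

Now multiply the estimator at $x=-1$ by an independent unit-mean log-normal variable, so that $\sigma_{-1}$ rises to $\sigma+1$. This increases $Q_{-1}$ in the convex order and makes the noise state-independent. Under $\tilde P_*$, the variable $x$ is then redrawn from $\pi$ with probability $1/2$ at each step. So $\tau(f,\tilde P_*)=2$ for every $\sigma$.

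### 6.2. Random truncation

For one established class of estimators the kernel $S_*$ can be run exactly. Suppose that computable approximations $\pi(x)A_k(x)$ increase to the target density, so that $0=A_{-1}\le A_0\le A_1\le\cdots\uparrow1$. This occurs for Markov jump processes with truncated state spaces [4, 12]. Put $\Delta_k:=A_k-A_{k-1}$ and
$$
W_x:=\sum_{k=0}^N2^k\Delta_k(x),\qquad \mathbb P(N\ge k)=2^{-k}.
$$
Each slice has the form $\{N\ge i\}$, so a redraw amounts to adding a geometric variable to $i$. Keeping $N$ in the state has been proposed in [5]. The next result, with Theorem 6, shows that a scheme of this kind is within a factor two of every coupling.

**Proposition 19.** *Algorithm 4 with $N$ held fixed in step* (c) *has coupling $\Gamma^*$. Moreover,*
$$
J(f)=\sum_{k\ge0}\frac{\mathrm{cov}_\pi(f,A_k)^2}{\sum_{j\le k}2^{j-k}\pi(\Delta_j)},
$$
*and $B<\infty$ whenever $1-\pi(A_k)=O(\pi(\Delta_k))$.*

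*Proof.* The events $\{W_x>s\}$ and $\{W_y>t\}$ are nested, which gives the first claim. For $2^{-k-1}\le p<2^{-k}$ we have
$$
w_x(p)=\sum_{j\le k}2^j\Delta_j(x),\qquad p\,e_x(p)=1-A_k(x).
$$
The integral of $p^{-2}$ over this interval is $2^k$, which gives the formula for $J$. On the same interval, $\int e_x(p)\pi(\mathrm dx)\le2^{k+1}(1-\pi(A_k))$ and $\bar w(p)\ge2^k\pi(\Delta_k)$. The last claim follows from Theorem 10(c). ∎

The covariance in the numerator is $\pi(A_k)$ times the bias in the mean of $f$ under the $k$th approximate target. Thus the biases of the inexact algorithms limit the efficiency of the exact ones.

If $\pi(\Delta_k)=(1-\varrho)\varrho^k$, then $B<\infty$ for every $\varrho\in(0,1)$, although $\int\mathbb E[W_x^2]\,\pi(\mathrm dx)=\infty$ when $\varrho^2\ge1/2$. If Condition 7 holds with a constant $\gamma$, the algorithm then has a spectral gap.

### 6.3. Gaussian autoregressions

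**Proposition 20.** *Let $m_x=N(0,I_n)$ and $K_{xy}(u,\cdot)=N(\rho u,(1-\rho^2)I_n)$, and let $S^\rho$ be the kernel of Algorithm 4. If every $\omega_x$ is non-decreasing in each coordinate, then $\mathrm{var}(f,S^\rho)$ is non-increasing in $\rho\in[0,1]$ for every $f\in L^2(\tilde\pi)$.*

*Proof.* For bounded, smooth, non-decreasing $F$ and $G$ with bounded derivatives, Gaussian integration by parts gives
$$
\frac{\mathrm d}{\mathrm d\rho}\,\mathbb E[F(u)G(v)]=\mathbb E[\nabla F(u)\cdot\nabla G(v)]\ge0 .
$$
Smoothing by the Ornstein–Uhlenbeck semigroup shows that the indicators of $\{\omega_x>s\}$ and $\{\omega_y>t\}$ are $L^2$ limits of such functions. So the couplings increase with $\rho$ in the concordance order, and Theorem 5(a) applies. ∎

## 7. Discussion and perspectives

Lemmas 12 and 13 separate the two roles of a coupling. Its effect on moves between states is described by the concordance order. Its remaining effect is controlled by the Dirichlet form of one slice update. Once that update is supplied, there is no trade-off left and the most concordant coupling is best. The lower bound $J$ then measures how the noise varies from state to state, whereas for independent estimators it is the amount of noise that matters.

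The results have three limitations. First, all comparisons are per iteration. Outside settings such as Section 6.2, the comonotone coupling and exact redraws may be unavailable, and $S_*$ serves as a benchmark. The bounds in Theorems 9(a) and 10(a) apply regardless. Second, the matching bounds need Condition 7, and we have not determined their best dependence on $\gamma$. Third, Algorithm 1 does not cover proposals for $y$ which depend on $u$, or non-reversible compositions of updates.

Example 18 suggests choosing the number of samples as a function of $x$ so as to equalise the weight distributions. How much of this gain survives with the imperfect couplings available for particle filters remains open.

## Appendix A. Proof of Lemma 15

By (3) and the symmetry of $k$,
$$
\mathcal E_R(g)=\int\pi(\mathrm dx)\int_0^\infty\mathrm dt\int_0^{\bar F_x(t)}\!\!\int_0^pk(p,s)\big(g(x,p)-g(x,s)\big)^2\,\mathrm ds\,\mathrm dp .
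$$
It therefore suffices to show that, for $a\in(0,1]$ and $\phi\in L^2(0,a)$,
$$
\inf_{c\in\mathbb R}\int_0^a(\phi-c)^2\le16\int_0^a\!\!\int_0^pk(p,s)\big(\phi(p)-\phi(s)\big)^2\,\mathrm ds\,\mathrm dp . \tag{14}
$$
Both sides are continuous on $L^2(0,a)$, so we may take $\phi$ bounded. Norms and inner products below are those of $L^2(0,a)$.

On $(0,p)$, the function $4k(p,s)=\frac32s^{1/2}p^{-3/2}$ is a probability density in $s$. Let $\Psi(p)$ be the mean of $\phi$ under it, and put $\xi:=\phi-\Psi$. By Jensen's inequality, the right side of (14) is at least $4\|\xi\|^2$.

Subtract a constant from $\phi$ so that $\Psi(a)=0$. Since $p\Psi'=\frac32\xi$, integrating $(p\Psi^2)'$ over $(0,a)$ gives
$$
\|\Psi\|^2+3\langle\Psi,\xi\rangle=0 .
$$
Hence $\|\Psi\|\le3\|\xi\|$, and
$$
\|\phi\|^2=\|\Psi\|^2+2\langle\Psi,\xi\rangle+\|\xi\|^2=\tfrac13\|\Psi\|^2+\|\xi\|^2\le4\|\xi\|^2 .
$$
This proves (14). ∎
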